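\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Ent}{Ent}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\ep}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\SDP}{\mathrm{H}_{\geq}}
\newcommand{\DP}{\mathrm{H}_{>}}
\newcommand{\GHK}{\mathsf{GHK}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

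\title{A Non-commutative Gaussian\\ Hellinger--Kantorovich distance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We show that Unbalanced Non-commutative Optimal Transport defines a distance between semi-definite positive matrices of arbitrary trace. For a quadratic cost and Umegaki relative entropy penalties, the optimal value minus the mean of the two self-transport values is nonnegative. Its square root satisfies the triangle inequality and the Lang--Schroeder--Sturm inequality of nonnegative curvature. In the commutative case it is the Gaussian Hellinger--Kantorovich distance. We determine exactly when it separates matrices and which costs are admissible, and we prove both inequalities on every von Neumann algebra, with unbounded observables. Under von Neumann entropy regularization this triangle inequality can fail, while a differently normalized one holds for all parameters.
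\end{abstract}

\section{Introduction}

Let $\cH=\CC^d$, let $\rho,\sigma\in\SDP(\cH)$ be semi-definite positive matrices of arbitrary trace, and fix $\tau>0$, $\ep\geq0$ and a Hermitian operator $C$ on $\cH\otimes\cH$. The Unbalanced Non-commutative Optimal Transport problem of Gerolin and Monina \cite{GM} is
\begin{equation}\label{eq:Q}
\begin{gathered}
\cQ_\ep[\rho,\sigma]=\inf\{\cF_\ep(\Gamma;\rho,\sigma) : \Gamma\in\SDP(\cH\otimes\cH)\},\\
\cF_\ep(\Gamma;\rho,\sigma)=\Tr[C\Gamma]+\ep\cS[\Gamma]+\tau\cE[\Gamma_1|\rho]+\tau\cE[\Gamma_2|\sigma].
\end{gathered}
\end{equation}
We call $\Gamma$ a \emph{plan}, and $\Gamma_1=\Tr_2[\Gamma]$, $\Gamma_2=(\Tr_1[\Gamma])^T$ its marginals. Here $\cS[\Gamma]=\Tr[\Gamma(\log\Gamma-\Id)]$, and the Umegaki relative entropy is
\[
\cE[\gamma|\rho]=\Tr[\gamma(\log\gamma-\log\rho)]-\Tr[\gamma]+\Tr[\rho]
\]
if $\ran\gamma\subset\ran\rho$, and $+\infty$ otherwise. The transpose means that the second factor is read as the dual of $\cH$, following De Palma and Trevisan \cite{DPT}. In the notation of \cite{GM}, \eqref{eq:Q} is $\mathcal{QOT}^{\tau,\tau}_\ep[\rho,\sigma^T]$. Unless stated otherwise, $C$ is the \emph{quadratic cost} of Hermitian matrices $R_1,\dots,R_N$,
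\begin{equation}\label{eq:C}
C=\sum_{k=1}^N\big(R_k\otimes\Id-\Id\otimes R_k^T\big)^2 .
\end{equation}

For positive measures, the central fact about unbalanced transport is that it produces distances \cite{CPSV,KMV,LMS}. When $\ep=0$, the cost $-\log\cos^2(|x-y|\wedge\frac\pi2)$ gives the squared Hellinger--Kantorovich distance, and the cost $|x-y|^2$ gives the squared Gaussian Hellinger--Kantorovich distance of Liero, Mielke and Savar\'e \cite[Section 7.8]{LMS}. For \eqref{eq:Q}, existence of minimizers, duality and limits in the parameters were studied in \cite{GM,CGMP}, but to our knowledge no triangle inequality is known. Unbalanced transport distances between matrices have instead been built dynamically, as in \cite{CGT}.

There are two obstacles. First, transporting a matrix to itself usually has positive cost. In the balanced problem ($\tau=+\infty$) no choice of $C$ turns the optimal value into a squared distance \cite[Theorem 1.3]{GJY}. De Palma and Trevisan \cite{DPT24} conjectured that subtracting the self-transport values restores the triangle inequality there. After partial results \cite{BPTV}, Wirth \cite{Wirth} proved this. The second obstacle is specific to $\tau<+\infty$. The classical distances are built on the Hellinger distance, whose Umegaki analogue
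\[
\Big(\min_\gamma\ \cE[\gamma|\rho]+\cE[\gamma|\sigma]\Big)^{1/2}=\Big(\Tr\big[\rho+\sigma-2e^{(\log\rho+\log\sigma)/2}\big]\Big)^{1/2}
\]
violates the triangle inequality \cite{BGJ}.

We show that one subtraction overcomes both obstacles. As in \cite{DPT24}, and as for Sinkhorn divergences \cite{SFVTP}, set
\begin{equation}\label{eq:Delta}
\Delta_\ep[\rho,\sigma]=\cQ_\ep[\rho,\sigma]-\tfrac12\cQ_\ep[\rho,\rho]-\tfrac12\cQ_\ep[\sigma,\sigma],\qquad \GHK=\sqrt{\Delta_0}.
\end{equation}

\medskip\noindent
\textbf{Main contributions:} (i) For every $\tau>0$ and every quadratic cost, $\Delta_0\geq0$ and $\GHK$ satisfies the triangle inequality (Theorem \ref{thm:main}). More strongly, for all positive weights $a_i$ with sum one,
\begin{equation}\label{eq:LSS}
\sum_{i,j=1}^n a_ia_j\,\GHK(\rho_i,\rho_j)^2\leq2\sum_{i=1}^n a_i\,\GHK(\rho_i,\sigma)^2 .
\end{equation}
This is the Lang--Schroeder--Sturm inequality, which characterizes nonnegative Alexandrov curvature among complete geodesic spaces \cite{LS,St99}. (ii) $\GHK$ separates definite positive matrices exactly when the $R_k$ are irreducible. It separates all of $\SDP(\cH)$ exactly when the means of the $R_k$ determine pure states, and it is then complete and induces the usual topology (Theorem \ref{thm:sep}). (iii) If an idle auxiliary system is allowed, quadratic costs are, up to one-body terms, the only symmetric costs with $\Delta_0\geq0$ (Theorem \ref{thm:cost}). (iv) For $\ep>0$ a triangle inequality holds with another normalization (Theorem \ref{thm:eps}), but not in general for $\sqrt{\Delta_\ep}$ (Proposition \ref{prop:fail}). (v) Statement (i) holds on every von Neumann algebra, with unbounded $R_k$ and no moment or entropy assumptions (Theorem \ref{thm:vN}). This includes the infinite-dimensional setting left open in \cite{GM}.

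\medskip\noindent
\textbf{Methodology and organization of the paper:} Section \ref{sec:classical} recalls the commutative problem and reduces the metric properties to one averaged inequality. In section \ref{sec:nc} we prove that inequality by gluing plans whose marginals \emph{do not match}. The gluing uses the Petz recovery map \cite{Petz} of the average marginal. For matching marginals it is the composition of plans of \cite{DPT}. The cost is then controlled by completing a square, and the penalties by data processing. We use neither the cone construction of \cite{LMS} nor the complex analysis of \cite{Wirth}. Section \ref{sec:vN} treats von Neumann algebras.

\section{Unbalanced Optimal Transport}\label{sec:classical}

\subsection{Diagonal matrices}

Let $X\subset\R^N$ be finite and $\mu,\nu:X\to[0,\infty)$. The commutative problem is
\[
\mathcal{OT}_\ep(\mu,\nu)=\min_{\gamma\geq0}\ \sum_{x,y\in X}\gamma(x,y)\big(|x-y|^2+\ep\log\gamma(x,y)-\ep\big)+\tau\KL(\gamma_1|\mu)+\tau\KL(\gamma_2|\nu),
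\]
where $\gamma_1,\gamma_2$ are the marginals of $\gamma$ and $\KL(\mu'|\mu)=\cE[\diag\mu'|\diag\mu]$. For $\ep=0$ this is the squared Gaussian Hellinger--Kantorovich distance.

\begin{proposition}\label{prop:diag}
Let $\cH=\CC^X$ and let $R_k$ be multiplication by the $k$-th coordinate. Then $\cQ_\ep[\diag\mu,\diag\nu]=\mathcal{OT}_\ep(\mu,\nu)$. In particular, $\Delta_0[\diag\mu,\diag\nu]=\mathcal{OT}_0(\mu,\nu)$.
\end{proposition}

\begin{proof}
The cost $C$ is diagonal with entries $|x-y|^2$. Erasing the off-diagonal entries of a plan preserves its cost and erases the off-diagonal entries of its marginals. By data processing (see \eqref{eq:DPI} below), this increases neither the penalties nor $\cS=\cE[\,\cdot\,|\Id]-\Tr[\Id]$. So diagonal plans suffice. Finally, $\mathcal{OT}_0(\mu,\mu)=0$.
\end{proof}

\subsection{An averaged triangle inequality}

Throughout, \emph{weights} are numbers $a_1,\dots,a_n>0$ with sum one.

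\begin{lemma}\label{lem:avg}
Let $Z$ be a set, $Q:Z\times Z\to\R$ a symmetric function, and $b:Z\to\R$ a function with $b(z)\leq Q(z,z)$. Assume that for all weights and all $z_1,\dots,z_n,z\in Z$,
\begin{equation}\label{eq:avg}
\sum_{i,j}a_ia_jQ(z_i,z_j)+b(z)\leq2\sum_ia_iQ(z_i,z).
\end{equation}
Then $\delta(z,z')=Q(z,z')-\frac12b(z)-\frac12b(z')$ is nonnegative,
\[
\sum_{i,j}a_ia_j\delta(z_i,z_j)\leq2\sum_ia_i\delta(z_i,z),
\]
and $\sqrt\delta$ satisfies the triangle inequality.
\end{lemma}

\begin{proof}
Subtracting $b(z)+\sum_ia_ib(z_i)$ from \eqref{eq:avg} gives the displayed inequality. For $n=1$ it yields $0\leq\delta(z_1,z_1)\leq2\delta(z_1,z)$. For $n=2$ and weights $(t,1-t)$, dropping the terms with $i=j$ gives
\[
\delta(z_1,z_2)\leq\frac{\delta(z_1,z)}{1-t}+\frac{\delta(z_2,z)}{t}.
\]
The infimum of the right-hand side over $t\in(0,1)$ is $\big(\sqrt{\delta(z_1,z)}+\sqrt{\delta(z_2,z)}\big)^2$.
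\end{proof}

To prove \eqref{eq:avg} for a transport problem, one must turn plans from $z_i$ to $z$ into plans from $z_i$ to $z_j$. The commutative model for our construction is
\[
\theta^{ij}(x,x')=\sum_y\frac{\gamma^i(x,y)\gamma^j(x',y)}{\eta(y)},\qquad\eta=\sum_ia_i\gamma^i_2 .
\]
That is, given $y$, one draws two independent copies of the pair $(i,x)$ from $a_i\gamma^i(x,y)$. When all $\gamma_2^i$ coincide, this is the conditionally independent gluing behind the nonnegative curvature of Wasserstein spaces \cite{St06}.

\section{Unbalanced Non-commutative Optimal Transport}\label{sec:nc}

We use standard properties of the relative entropy \cite{OP}. It is nonnegative, jointly convex, jointly lower semicontinuous, homogeneous of degree one, and additive over direct sums. It satisfies the data processing inequality
\begin{equation}\label{eq:DPI}
\cE[\Phi(\gamma)|\Phi(\rho)]\leq\cE[\gamma|\rho]
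\end{equation}
for every channel (completely positive trace-preserving map) $\Phi$. It also satisfies Donald's identity, which for matrices follows by expanding both sides:
\begin{equation}\label{eq:Donald}
\sum_ja_j\cE[\gamma_j|\rho]=\sum_ja_j\cE[\gamma_j|\bar\gamma]+\cE[\bar\gamma|\rho],\qquad\bar\gamma=\sum_ja_j\gamma_j .
\end{equation}

Identify a matrix $K$ with the vector $|K\rangle=\sum_{x,y}K_{xy}\,e_x\otimes e_y$, so that $(A\otimes B^T)|K\rangle=|AKB\rangle$. Every plan is a finite sum $\Gamma=\sum_\alpha|K_\alpha\rangle\langle K_\alpha|$, and we call the $K_\alpha$ \emph{Kraus matrices} of $\Gamma$. Writing $\Gamma(A,B)=\Tr[\Gamma(A\otimes B^T)]$, we have
\begin{equation}\label{eq:Kraus}
\Gamma(A,B)=\sum_\alpha\Tr[K_\alpha^*AK_\alpha B],\qquad\Gamma_1=\sum_\alpha K_\alpha K_\alpha^*,\qquad\Gamma_2=\sum_\alpha K_\alpha^*K_\alpha .
\end{equation}
With $\|\cdot\|_2$ the Hilbert--Schmidt norm, the quadratic cost is
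\begin{equation}\label{eq:costK}
\Tr[C\Gamma]=\sum_k\Big(\Tr[R_k^2(\Gamma_1+\Gamma_2)]-2\Gamma(R_k,R_k)\Big)=\sum_{k,\alpha}\|R_kK_\alpha-K_\alpha R_k\|_2^2 .
\end{equation}
Replacing each $K_\alpha$ by $K_\alpha^*$ exchanges the marginals and preserves the cost and the spectrum of $\Gamma$. Hence $\cQ_\ep$ is symmetric.

\subsection{Properties of minimizers}

In this subsection $C$ is any Hermitian operator. Existence of minimizers is due to \cite{GM}.

\begin{lemma}\label{lem:min}
Let $\tau>0$ and $\ep\geq0$. The infimum in \eqref{eq:Q} is attained, and $\cQ_\ep$ is continuous on $\SDP(\cH)\times\SDP(\cH)$. If $\rho,\sigma\neq0$, every minimizer satisfies $\ran\Gamma_1=\ran\rho$ and $\ran\Gamma_2=\ran\sigma$.
\end{lemma}

\begin{proof}
Let $s=\Tr[\Gamma]$ and $r>\Tr[\rho]$. Applying \eqref{eq:DPI} to the trace gives $\cE[\Gamma_1|\rho]\geq s\log(s/r)-s$. Also $\cS\geq-d^2$. So the sublevel sets of $\cF_\ep$ are bounded, locally uniformly in $(\rho,\sigma)$. Since $\cF_\ep$ is jointly lower semicontinuous and $\cF_\ep(0;\rho,\sigma)=\tau\Tr[\rho+\sigma]$, minimizers exist and $\cQ_\ep$ is lower semicontinuous.

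The plans with $\cF_\ep<\infty$ are exactly $\Gamma=(\rho\otimes\sigma^T)^{1/2}G(\rho\otimes\sigma^T)^{1/2}$ with $G\geq0$. For these, $\Tr[\Gamma_1\log\rho]=\Tr[G((\rho\log\rho)\otimes\sigma^T)]$, and similarly for $\Gamma_2$. Thus, for fixed $G$, the value of $\cF_\ep$ is continuous in $(\rho,\sigma)$. As an infimum of continuous functions, $\cQ_\ep$ is upper semicontinuous.

Finally, let $\Gamma$ be a minimizer. Along $\Gamma+t\,\rho\otimes\sigma^T/\Tr[\sigma]$, each term of $\cF_\ep$ is finite and convex in $t\geq0$, so its right derivative at $0$ is less than $+\infty$. The derivative of $\cE[\Gamma_1+t\rho|\rho]$ is $\Tr[\rho(\log(\Gamma_1+t\rho)-\log\rho)]$. If $\ran\Gamma_1\neq\ran\rho$, it tends to $-\infty$ as $t\to0^+$, contradicting minimality. The same argument applies to $\Gamma_2$.
\end{proof}

For $\ep=0$ the mass of the plan can be optimized explicitly. Put $D(\gamma|\rho)=\cE[\gamma|\rho]+\Tr[\gamma-\rho]$ and, for plans $\Pi$ of trace one, $L(\Pi)=\Tr[C\Pi]+\tau D(\Pi_1|\rho)+\tau D(\Pi_2|\sigma)$. Then
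\[
\cF_0(s\Pi;\rho,\sigma)=sL(\Pi)+2\tau(s\log s-s)+\tau\Tr[\rho+\sigma]
\]
is minimal at $s=e^{-L(\Pi)/2\tau}$. With $\cA[\rho,\sigma]=\sup_\Pi e^{-L(\Pi)/2\tau}$ we get $\cQ_0[\rho,\sigma]=\tau\Tr[\rho+\sigma]-2\tau\cA[\rho,\sigma]$, and so
\begin{equation}\label{eq:A}
\Delta_0[\rho,\sigma]=\tau\big(\cA[\rho,\rho]+\cA[\sigma,\sigma]-2\cA[\rho,\sigma]\big).
\end{equation}
We have $\cA[\rho,0]=0$. Testing $\cA[\rho,\rho]$ with a product plan gives
\begin{equation}\label{eq:mass}
\Delta_0[\rho,0]=\tau\cA[\rho,\rho]\geq\tau e^{-\|C\|/2\tau}\Tr[\rho].
\end{equation}
Let $P_\psi$ denote the projection onto a unit vector $\psi$. Between multiples of $P_\psi$ and $P_\phi$ only $\Pi=P_\psi\otimes P_\phi^T$ has $L(\Pi)<\infty$. Hence, for $s,t>0$,
\begin{equation}\label{eq:pure}
\cA[sP_\psi,tP_\phi]=\sqrt{st}\,\exp\Big(-\tfrac1{2\tau}\Tr[C(P_\psi\otimes P_\phi^T)]\Big).
\end{equation}

\subsection{Gluing and the triangle inequality}

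\begin{definition}[Unbalanced gluing]\label{def:glue}
Let $\Gamma^1,\dots,\Gamma^n$ be plans with Kraus matrices $(K_{i\alpha})_\alpha$, let $a_i$ be weights, and set $\eta=\sum_ia_i\Gamma^i_2$. We define
\begin{itemize}
\item $\Theta^{ij}$, the plan with Kraus matrices $\big(K_{i\alpha}\,\eta^{-1/2}K_{j\beta}^*\big)_{\alpha,\beta}$;
\item $\Sigma$, the plan with the single Kraus matrix $\eta^{1/2}$.
\end{itemize}
Negative powers of $\eta$ are taken on $\ran\eta$ and extended by zero.
\end{definition}

Since $K_{i\alpha}^*K_{i\alpha}\leq\eta/a_i$, each $K_{i\alpha}$ vanishes on $\ker\eta$. For operators $Y$ on $\ran\eta$ put
\[
\Phi_i(Y)=\sum_\alpha K_{i\alpha}\eta^{-1/2}Y\eta^{-1/2}K_{i\alpha}^*,\qquad\Phi(Y)=\bigoplus_{i=1}^na_i\Phi_i(Y).
\]
The map $\Phi$ is a channel, because $\sum_ia_i\eta^{-1/2}\Gamma_2^i\eta^{-1/2}$ is the identity of $\ran\eta$. From \eqref{eq:Kraus},
\begin{equation}\label{eq:marg}
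\Theta^{ij}_1=\Theta^{ji}_2=\Phi_i(\Gamma_2^j),\qquad\sum_ja_j\Theta_1^{ij}=\Phi_i(\eta)=\Gamma_1^i,\qquad\Sigma_1=\Sigma_2=\eta .
\end{equation}

The next two lemmas show that, on average, gluing increases neither the cost nor the penalties.

\begin{lemma}[Cost]\label{lem:cost}
In the setting of Definition \ref{def:glue}, let $Z_k=\sum_{i,\alpha}a_iK_{i\alpha}^*R_kK_{i\alpha}$. Then
\[
2\sum_ia_i\Tr[C\Gamma^i]-\sum_{i,j}a_ia_j\Tr[C\Theta^{ij}]-\Tr[C\Sigma]=2\sum_k\big\|\eta^{-1/4}Z_k\eta^{-1/4}-\eta^{1/4}R_k\eta^{1/4}\big\|_2^2 .
\]
\end{lemma}

\begin{proof}
By \eqref{eq:marg},
\begin{equation}\label{eq:onebody}
\sum_{i,j}a_ia_j(\Theta_1^{ij}+\Theta_2^{ij})+\Sigma_1+\Sigma_2=2\sum_ia_i(\Gamma^i_1+\Gamma^i_2),
\end{equation}
so the terms of \eqref{eq:costK} containing $R_k^2$ cancel. For the remaining terms, \eqref{eq:Kraus} gives
\begin{gather*}
\sum_{i,j}a_ia_j\Theta^{ij}(R_k,R_k)=\Tr[\eta^{-1/2}Z_k\eta^{-1/2}Z_k],\qquad\Sigma(R_k,R_k)=\Tr[\eta^{1/2}R_k\eta^{1/2}R_k],\\
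\sum_ia_i\Gamma^i(R_k,R_k)=\Tr[Z_kR_k].
\end{gather*}
Since $Z_k$ is supported on $\ran\eta$, these are the two squared norms and the inner product of the Hermitian matrices $\eta^{-1/4}Z_k\eta^{-1/4}$ and $\eta^{1/4}R_k\eta^{1/4}$.
\end{proof}

\begin{lemma}[Penalties]\label{lem:pen}
In the setting of Definition \ref{def:glue}, for all $\rho_1,\dots,\rho_n,\sigma\in\SDP(\cH)$,
\[
\sum_{i,j}a_ia_j\big(\cE[\Theta_1^{ij}|\rho_i]+\cE[\Theta_2^{ij}|\rho_j]\big)+2\cE[\eta|\sigma]\leq2\sum_ia_i\big(\cE[\Gamma^i_1|\rho_i]+\cE[\Gamma_2^i|\sigma]\big).
\]
\end{lemma}

\begin{proof}
For fixed $j$, by \eqref{eq:marg} and data processing,
\begin{equation}\label{eq:key}
\sum_ia_i\cE[\Theta_1^{ij}|\Gamma_1^i]=\cE[\Phi(\Gamma_2^j)|\Phi(\eta)]\leq\cE[\Gamma_2^j|\eta].
\end{equation}
For fixed $i$, the average of $\Theta_1^{ij}$ over $j$ is $\Gamma_1^i$. Applying \eqref{eq:Donald}, then \eqref{eq:key}, then \eqref{eq:Donald} again, we obtain
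\begin{align*}
\sum_{i,j}a_ia_j\cE[\Theta_1^{ij}|\rho_i]+\cE[\eta|\sigma]
&=\sum_ia_i\cE[\Gamma_1^i|\rho_i]+\sum_{i,j}a_ia_j\cE[\Theta_1^{ij}|\Gamma_1^i]+\cE[\eta|\sigma]\\
&\leq\sum_ia_i\cE[\Gamma_1^i|\rho_i]+\sum_ja_j\cE[\Gamma_2^j|\eta]+\cE[\eta|\sigma]\\
&=\sum_ia_i\cE[\Gamma_1^i|\rho_i]+\sum_ja_j\cE[\Gamma_2^j|\sigma].
\end{align*}
Since $\Theta_2^{ij}=\Theta_1^{ji}$, the claim is twice this inequality.
\end{proof}

\begin{theorem}[Triangle inequality and nonnegative curvature]\label{thm:main}
Let $\tau>0$ and let $C$ be a quadratic cost. Then $\Delta_0\geq0$ on $\SDP(\cH)\times\SDP(\cH)$. The function $\GHK$ is symmetric, vanishes on the diagonal, satisfies \eqref{eq:LSS}, and
\[
\GHK(\rho,\omega)\leq\GHK(\rho,\sigma)+\GHK(\sigma,\omega)\qquad\text{for all }\rho,\sigma,\omega\in\SDP(\cH).
\]
\end{theorem}

\begin{proof}
Let $\Gamma^i$ be a minimizer for $\cQ_0[\rho_i,\sigma]$. Lemmas \ref{lem:cost} and \ref{lem:pen} give
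\begin{equation}\label{eq:chain}
\begin{aligned}
\sum_{i,j}a_ia_j\cQ_0[\rho_i,\rho_j]+\cQ_0[\sigma,\sigma]&\leq\sum_{i,j}a_ia_j\cF_0(\Theta^{ij};\rho_i,\rho_j)+\cF_0(\Sigma;\sigma,\sigma)\\
&\leq2\sum_ia_i\cF_0(\Gamma^i;\rho_i,\sigma)=2\sum_ia_i\cQ_0[\rho_i,\sigma].
\end{aligned}
\end{equation}
Apply Lemma \ref{lem:avg} with $b(\sigma)=\cQ_0[\sigma,\sigma]$.
\end{proof}

\begin{remark}
If $\Gamma^i$ has marginals exactly $(\rho_i,\sigma)$, then $\Theta^{ij}$ has marginals $(\rho_i,\rho_j)$ and $\Sigma$ has marginals $(\sigma,\sigma)$. So Lemmas \ref{lem:avg} and \ref{lem:cost} alone recover Wirth's theorem for matrices, which is the case $\tau=+\infty$.
\end{remark}

\subsection{Separation of points}

For a density matrix $\gamma$, let $m(\gamma)=(\Tr[\gamma R_k])_k$ be its vector of means.

\begin{theorem}\label{thm:sep}
Let $\tau>0$ and let $C$ be a quadratic cost.
\begin{enumerate}
\item[(a)] $\GHK$ is a distance on the set $\DP(\cH)$ of definite positive matrices if and only if every matrix commuting with all $R_k$ is a multiple of $\Id$.
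\item[(b)] $\GHK$ is a distance on $\SDP(\cH)$ if and only if $m$ is injective on rank-one projections. In that case it is complete and induces the usual topology.
\end{enumerate}
In particular, both conditions hold when $\Id,R_1,\dots,R_N$ span the Hermitian matrices.
\end{theorem}

\begin{proof}
\emph{Necessity.} If the condition in (a) fails, some non-scalar unitary $u$ commutes with all $R_k$. The substitution $K_\alpha\mapsto uK_\alpha$ preserves the cost, so $\cQ_0[u\rho u^*,\sigma]=\cQ_0[\rho,\sigma]$ for all $\rho,\sigma$. Hence $\Delta_0[u\rho u^*,\rho]=0$ for all $\rho$. For (b), let $v_\psi$ be the sum of the variances of the $R_k$ in the state $P_\psi$. Then $\Tr[C(P_\psi\otimes P_\phi^T)]=v_\psi+v_\phi+|m(P_\psi)-m(P_\phi)|^2$, and \eqref{eq:A} and \eqref{eq:pure} give
\[
\Delta_0\big[e^{v_\psi/\tau}P_\psi,\,e^{v_\phi/\tau}P_\phi\big]=2\tau\big(1-e^{-|m(P_\psi)-m(P_\phi)|^2/2\tau}\big).
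\]
This vanishes when the means agree.

\emph{Sufficiency.} Suppose $\Delta_0[\rho,\sigma]=0$. By \eqref{eq:mass} we may assume $\rho,\sigma\neq0$. Let $\Gamma$ be a minimizer with Kraus matrices $K_\alpha$. By Lemma \ref{lem:min}, the ranges of $\Gamma_1$ and $\Gamma_2$ are $E_1=\ran\rho$ and $E_2=\ran\sigma$. For $n=1$ and $\rho_1=\rho$, equality holds throughout \eqref{eq:chain}. Therefore $\Sigma$ is a minimizer for $(\sigma,\sigma)$, and the right-hand side in Lemma \ref{lem:cost} vanishes.

Let $A_k$ and $B_k$ be the compressions of $R_k$ to $E_1$ and $E_2$, and let $V_\alpha=K_\alpha\Gamma_2^{-1/2}:E_2\to E_1$. Then
\[
\sum_\alpha V_\alpha^*V_\alpha=\Id_{E_2},\qquad\sum_\alpha V_\alpha\Gamma_2V_\alpha^*=\Gamma_1,\qquad\sum_\alpha V_\alpha^*A_kV_\alpha=B_k,
\]
where the last identity is the vanishing just noted. Expanding the square gives
\[
\sum_\alpha\big\|(A_kV_\alpha-V_\alpha B_k)\Gamma_2^{1/2}\big\|_2^2=\Tr[\Gamma_1A_k^2]-\Tr[\Gamma_2B_k^2].
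\]
The same argument for the pair $(\sigma,\rho)$ and the Kraus matrices $K_\alpha^*$ shows that the right-hand side is also nonpositive. Hence $A_kV_\alpha=V_\alpha B_k$ for all $k$ and $\alpha$.

We claim that each $V_\alpha$ is a multiple of the inclusion $E_2\subset\cH$. In case (a) this is the hypothesis, since $E_1=E_2=\cH$. In case (b), any isometry $E_2\to\cH$ that preserves the means of unit vectors maps each vector to a multiple of itself, so it is a multiple of the inclusion. This applies to the unitaries $\exp(\mathrm itV_\alpha^*V_\alpha)$, $t\in\R$, because they commute with the $B_k$. Thus $V_\alpha^*V_\alpha$ is scalar. So a nonzero $V_\alpha$ is a multiple of an isometry, and this isometry preserves the means because $A_kV_\alpha=V_\alpha B_k$. The claim follows.

Consequently $\Gamma_1=\Gamma_2=\eta$ and $E_1=E_2=E$. Since $\Sigma$ is a minimizer, $\eta$ minimizes the smooth function
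\[
\DP(E)\ni\gamma\longmapsto\sum_k\|R_k\gamma^{1/2}-\gamma^{1/2}R_k\|_2^2+2\tau\cE[\gamma|\sigma].
\]
By symmetry, $\eta$ also minimizes this function with $\rho$ in place of $\sigma$. Subtracting the two gradients at $\eta$ gives $\log\rho=\log\sigma$ on $E$, that is, $\rho=\sigma$.

\emph{Topology.} By Lemma \ref{lem:min} and \eqref{eq:mass}, $\GHK$ is continuous and its closed balls are compact in the usual topology. A distance with these two properties is complete and induces that topology.
\end{proof}

\subsection{Characterization of the admissible costs}

Call a Hermitian operator $C$ on $\cH\otimes\cH$ \emph{symmetric} if the real bilinear form $c(A,B)=\Tr[C(A\otimes B^T)]$ on Hermitian matrices is symmetric. Let $C^{(r)}$ be the cost for the system $\cH\otimes\CC^r$ that acts as $C$ on the two copies of $\cH$ and as the identity on the two copies of $\CC^r$.

\begin{theorem}\label{thm:cost}
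Let $\tau>0$ and let $C$ be symmetric. The following are equivalent:
\begin{enumerate}
\item[(a)] $C$ is a quadratic cost plus $W\otimes\Id+\Id\otimes W^T$ for some Hermitian $W$;
\item[(b)] for every $r$, the function $\Delta_0$ of $C^{(r)}$ is the square of a pseudo-distance;
\item[(c)] the function $\Delta_0$ of $C^{(d)}$ is nonnegative.
\end{enumerate}
\end{theorem}

\begin{proof}
Assume (a). Then $C^{(r)}$ has the same form. The extra term contributes $\Tr[W(\Gamma_1+\Gamma_2)]$ to the cost, and this cancels in Lemma \ref{lem:cost} by \eqref{eq:onebody}. So the proof of Theorem \ref{thm:main} gives (b). Clearly (b) implies (c).

Assume (c). Any two density matrices $\gamma,\gamma'$ on $\cH$ are the reduced states of unit vectors $\psi,\phi\in\cH\otimes\CC^d$. By \eqref{eq:A} and \eqref{eq:pure}, with $s=e^{c(\gamma,\gamma)/2\tau}$ and $t=e^{c(\gamma',\gamma')/2\tau}$,
\[
0\leq\Delta_0[sP_\psi,tP_\phi]=2\tau\big(1-e^{c(\gamma-\gamma',\gamma-\gamma')/4\tau}\big).
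\]
So $c$ is negative semi-definite on traceless matrices. There it can be written as $-2\sum_k\Tr[R_kA]\Tr[R_kB]$ with $R_k$ Hermitian. The difference between $c$ and the form of the quadratic cost of these $R_k$ is symmetric and vanishes on pairs of traceless matrices. Hence it equals $\Tr[WA]\Tr[B]+\Tr[A]\Tr[WB]$ for some Hermitian $W$, which is (a).
\end{proof}

\begin{remark}
This explains why the Gaussian distance is the one that extends to matrices. Let $\ell(t)=-\log\cos^2t$ and take the diagonal cost $\ell(|x-y|)$ on $X=\{-h,0,h\}$, with $0<h<\pi/4$. For $A=\diag(1,-2,1)$ we have $c(A,A)=2\ell(2h)-8\ell(h)>0$. So the cost of the Hellinger--Kantorovich distance itself violates (a).
\end{remark}

\subsection{The von Neumann entropy regularization}

Let $\cQ_\ep^\circ[\rho]$ be the value of $\cQ_\ep[\rho,\rho]$ for the zero cost. Note that $\cQ_0^\circ=0$.

\begin{theorem}\label{thm:eps}
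Let $\tau>0$, $\ep\geq0$ and let $C$ be a quadratic cost. Then
\[
\cQ_\ep[\rho,\sigma]-\tfrac12\cQ^\circ_\ep[\rho]-\tfrac12\cQ^\circ_\ep[\sigma]
\]
is nonnegative, and its square root satisfies the triangle inequality. In particular, so does $\sqrt{\cQ_0}$.
\end{theorem}

\begin{proof}
As in \cite{Cut}, we use that gluing decreases mutual information. In the setting of Definition \ref{def:glue}, let $\Sigma'=\eta\otimes\eta^T/\Tr[\eta]$, with $\Sigma'=0$ if $\eta=0$. We claim that
\begin{equation}\label{eq:S}
\sum_{i,j}a_ia_j\cS[\Theta^{ij}]+\cS[\Sigma']\leq2\sum_ia_i\cS[\Gamma^i].
\end{equation}
This is trivial if $\eta=0$. Otherwise we may assume $\Tr[\eta]=1$, because the construction is homogeneous and the weighted masses on both sides equal $2\Tr[\eta]$.

Then $\Pi=\bigoplus_ia_i\Gamma^i$ is a state on $\cH^{\oplus n}\otimes\cH$, and $\Theta=\bigoplus_{i,j}a_ia_j\Theta^{ij}$ is a state on $\cH^{\oplus n}\otimes\cH^{\oplus n}$. The state $\Theta$ is obtained from $\Pi$ by applying the channel $Y\mapsto\Phi(Y^T)^T$ to the second factor. By \eqref{eq:DPI}, the mutual information of $\Theta$ is at most that of $\Pi$, hence at most twice that of $\Pi$. With $\Ent(\gamma)=-\Tr[\gamma\log\gamma]$ this reads
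\[
2\Ent(\Phi(\eta))-\Ent(\Theta)\leq2\big(\Ent(\Phi(\eta))+\Ent(\eta)-\Ent(\Pi)\big),
\]
that is, $-\Ent(\Theta)-\Ent(\Sigma')\leq-2\Ent(\Pi)$. When the direct sums are expanded, the weights contribute $2\sum_ia_i\Tr[\Gamma^i]\log a_i$ to each side. This proves \eqref{eq:S}.

The plan $\Sigma'$ has the same marginals as $\Sigma$, and $\Tr[C\Sigma]\geq0$. For minimizers $\Gamma^i$, inequality \eqref{eq:S} and Lemmas \ref{lem:cost} and \ref{lem:pen} therefore give \eqref{eq:avg} with $Q=\cQ_\ep$ and $b=\cQ_\ep^\circ$. Since $C\geq0$, we have $\cQ_\ep^\circ[\rho]\leq\cQ_\ep[\rho,\rho]$, and Lemma \ref{lem:avg} applies.
\end{proof}

The quantity in Theorem \ref{thm:eps} need not vanish on the diagonal. For $\ep>0$ it cannot be replaced by $\Delta_\ep$. In the balanced commutative case this is known \cite[Theorem 7.1]{LLMST}, and we show that no finite $\tau$ helps.

\begin{proposition}\label{prop:fail}
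For all $\ep,\tau>0$ there is a finite set $X\subset\R$ such that, in the setting of Proposition \ref{prop:diag}, $\Delta_\ep$ is not the square of a pseudo-distance on diagonal matrices.
\end{proposition}

\begin{proof}
Suppose it is one for every finite $X\supset\{-1,0,1\}$. By Proposition \ref{prop:diag} we may work with $\mathcal{OT}_\ep$. Let $\kappa$ be the positive definite matrix $\kappa(x,y)=e^{-(x-y)^2/\ep}$, let $p=1+\ep/\tau$, and let $\theta=1-1/p\in(0,1)$. For positive functions $f,g$ on $X$, the plan $f(x)\kappa(x,y)g(y)$ satisfies the first-order conditions for the pair $(f^p\,\kappa g,\ g^p\,\kappa f)$. It is therefore the unique minimizer for that pair.

Put $\mu_f=f^p\,\kappa f$. Using the same plan as a competitor for $(\mu_f,\mu_g)$ gives
\[
\Delta_\ep[\mu_f,\mu_g]\leq\big(\tau+\tfrac\ep2\big)\langle f-g,\kappa(f-g)\rangle+\tau\Big\langle f\,\kappa g-g\,\kappa f,\ \log\frac{\kappa g}{\kappa f}\Big\rangle .
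\]
Take $g=f+th$ with $h:X\to\R$. Since $(\kappa h)(x)^2\leq\langle h,\kappa h\rangle$ by Cauchy--Schwarz,
\begin{equation}\label{eq:local}
\limsup_{t\to0}t^{-2}\Delta_\ep[\mu_f,\mu_{f+th}]\leq\Big(\frac\ep2+\tau\sum_x\frac{f(x)}{\kappa f(x)}\Big)\langle h,\kappa h\rangle .
\end{equation}

Now let $g>0$ be arbitrary again, and set $\tilde f=f(\kappa f/\kappa g)^{1/p}$ and $\nu=g^p\,\kappa\tilde f$. The minimizer for $(\mu_f,\nu)$ is $\tilde f(x)\kappa(x,y)g(y)$. By the envelope theorem, the gradient of $\mathcal{OT}_\ep(\mu,\nu)$ in $\mu$ is $\tau(1-\gamma_1/\mu)$, where $\gamma$ is the minimizer. Hence
\[
\frac{d}{dt}\Big|_{t=0}\Delta_\ep[\mu_{f+th},\nu]=\tau\Big\langle w,\ ph+f\,\frac{\kappa h}{\kappa f}\Big\rangle,\qquad w=\kappa f-(\kappa f)^{1-\theta}(\kappa g)^\theta .
\]
By the assumed triangle inequality, the square of this derivative is at most $4\Delta_\ep[\mu_f,\nu]$ times the right-hand side of \eqref{eq:local}.

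Let $f\to\mathbf 1_{\{0\}}$ and $g\to\frac12e^{1/\ep}\mathbf 1_{\{-1,1\}}$. Then $w$ tends to
\[
w_0(x)=e^{-x^2/\ep}\big(1-\cosh^\theta(2x/\ep)\big),
\]
which vanishes at $0$. The limits of $\mu_f$ and $\nu$ are supported in $\{-1,0,1\}$ and do not depend on $X$. By Lemma \ref{lem:min}, we obtain a constant $c_0$ such that $\langle w_0,h\rangle^2\leq c_0\langle h,\kappa h\rangle$ for every finitely supported $h:\R\to\R$.

Finally, $\kappa(x,y)=\sum_{n\geq0}\varphi_n(x)\varphi_n(y)$ with $\varphi_n(x)=e^{-x^2/\ep}x^n\sqrt{(2/\ep)^n/n!}$. The Riesz representation theorem gives $w_0=\sum_nb_n\varphi_n$ with $b\in\ell^2$. So $\cosh^\theta$ extends to an entire function. Its logarithmic derivative $\theta\tanh$ has the non-integer residue $\theta$ at $\mathrm i\pi/2$, a contradiction.
\end{proof}

\section{Unbalanced Optimal Transport on von Neumann algebras}\label{sec:vN}

Let $M$ be a von Neumann algebra and $M_*^+$ its cone of normal positive functionals. Put $\cE[\gamma|\rho]=D(\gamma|\rho)-\gamma(1)+\rho(1)$, where $D$ is now Araki's relative entropy. It is still nonnegative, homogeneous and additive over direct sums. It satisfies Donald's identity \eqref{eq:Donald}, and it does not increase under composition with a normal unital completely positive map \cite[Chapter 5]{OP}.

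\begin{definition}[Plans]
A \emph{plan} is a bilinear form $\Gamma$ on $M\times M$ such that $\Gamma_1=\Gamma(\cdot,1)$ and $\Gamma_2=\Gamma(1,\cdot)$ are normal, and
\begin{equation}\label{eq:pos}
\sum_{p,q}\Gamma(A_p^*A_q,B_qB_p^*)\geq0\qquad\text{for all finite families }A_p,B_p\in M .
\end{equation}
\end{definition}

Condition \eqref{eq:pos} says that $\Gamma$ is a positive functional on the algebraic tensor product $M\odot M^{\mathrm{op}}$. For $R=R^*\in M$ put
\[
c_R(\Gamma)=\Gamma_1(R^2)+\Gamma_2(R^2)-2\Gamma(R,R).
\]
The elements $R\otimes1$ and $1\otimes R$ commute, so they have a joint distribution $\pi$ under $\Gamma$, and $c_{f(R)}(\Gamma)=\int|f(x)-f(y)|^2d\pi$ for continuous real $f$.

Let $(R_k)$ be a countable family of self-adjoint operators affiliated with $M$, and let $R_k^{(l)}=\max(-l,\min(R_k,l))$. Truncation is $1$-Lipschitz, so $c_{R_k^{(l)}}(\Gamma)$ is nonnegative and nondecreasing in $l$. Define
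\[
\mathcal C(\Gamma)=\sum_k\lim_{l\to\infty}c_{R_k^{(l)}}(\Gamma),\qquad\cQ_0[\rho,\sigma]=\inf_\Gamma\big\{\mathcal C(\Gamma)+\tau\cE[\Gamma_1|\rho]+\tau\cE[\Gamma_2|\sigma]\big\}.
\]
The function $\cQ_0$ is symmetric, and the zero plan shows that it is finite. Define $\Delta_0$ and $\GHK$ by \eqref{eq:Delta}.

For $M=\mathrm B(\cH)$ the plans are the positive trace-class operators on $\cH\otimes\cH^*$, and the $R_k$ may be positions and momenta. For $M=L^\infty(\R^N,\lambda)$ with the coordinate functions, $\cQ_0$ is the problem of \cite[Section 7.8]{LMS} for measures absolutely continuous with respect to $\lambda$. Tensoring this algebra with a matrix algebra covers matrix-valued measures.

\subsection{The triangle inequality}

\begin{theorem}\label{thm:vN}
Let $\tau>0$, let $M$ be a von Neumann algebra, and let $(R_k)$ be a countable family of self-adjoint operators affiliated with $M$. Then $\Delta_0\geq0$, and $\GHK$ is a pseudo-distance on $M_*^+$ that satisfies \eqref{eq:LSS}.
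\end{theorem}

\begin{proof}
Let $\Gamma^i$ be plans, $a_i$ weights, and $\eta=\sum_ia_i\Gamma_2^i$, with support projection $e$. We rebuild $\Sigma$ and $\Theta^{ij}$ without Kraus matrices. If $\eta=0$ we take them all to be zero.

\emph{The plan $\Sigma$.} Let $(M,L^2,J,\mathcal P)$ be the standard form of $M$ \cite{Haa}, and write $\zeta B=JB^*J\zeta$ for $\zeta\in L^2$. Let $\xi\in\mathcal P$ be the vector representing $\eta$, and put $\Sigma(A,B)=\langle\xi,A\xi B\rangle$. The sum in \eqref{eq:pos} equals $\|\sum_qA_q\xi B_q\|^2$, and $\Sigma$ is symmetric because $J\xi=\xi$. So $\Sigma$ is a plan with both marginals $\eta$. Since $\mathcal P$ is self-dual and invariant under $YJYJ$,
\begin{equation}\label{eq:RP}
\Sigma(Y,Y)\geq0\qquad\text{for all }Y=Y^*\in M .
\end{equation}

\emph{The plans $\Theta^{ij}$.} For $A\geq0$ we have $0\leq\Gamma^i(A,\cdot)\leq a_i^{-1}\|A\|\,\eta$. The vector $\xi$ is cyclic for the right action of $M$ on $eL^2$, whose commutant is $eMe$. The commutant Radon--Nikodym theorem therefore gives a unique linear map $T_i:M\to eMe$ with
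\[
\Gamma^i(A,B)=\Sigma(T_iA,B)\qquad\text{for all }A,B\in M .
\]
Condition \eqref{eq:pos} for $\Gamma^i$ reads $\sum_{p,q}\langle\xi B_p,T_i(A_p^*A_q)\xi B_q\rangle\geq0$, so $T_i$ is completely positive. It is normal, because $\eta\circ T_i=\Gamma_1^i$ is normal and $\eta$ is faithful on $eMe$. By uniqueness, $\sum_ia_iT_i(1)=e$. Define
\[
\Theta^{ij}(A,B)=\Sigma(T_iA,T_jB).
\]
By complete positivity we can write $T_i(A_p^*A_q)=\sum_rX_{rp}^*X_{rq}$ and $T_j(B_qB_p^*)=\sum_sY_{qs}Y_{ps}^*$. The sum in \eqref{eq:pos} for $\Theta^{ij}$ is then $\sum_{r,s}\|\sum_qX_{rq}\xi Y_{qs}\|^2\geq0$. The symmetry of $\Sigma$ gives
\[
\Theta_1^{ij}=\Theta_2^{ji}=\Gamma_2^j\circ T_i,\qquad\sum_ja_j\Theta_1^{ij}=\eta\circ T_i=\Gamma_1^i .
\]
So $\Theta^{ij}$ is a plan, and \eqref{eq:onebody} holds.

\emph{Penalties.} The map $(A_1,\dots,A_n)\mapsto\sum_ia_iT_iA_i$ from $M^{\oplus n}$ to $eMe$ is normal, unital and completely positive. Composing $\Gamma_2^j$ and $\eta$ with it gives $\sum_ia_i\cE[\Theta_1^{ij}|\Gamma_1^i]\leq\cE[\Gamma_2^j|\eta]$, which is \eqref{eq:key}. The rest of the proof of Lemma \ref{lem:pen} only adds terms in $[0,+\infty]$, and it applies unchanged.

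\emph{Cost.} For $R=R^*\in M$ let $Y=\sum_ia_iT_iR$. By \eqref{eq:onebody} and \eqref{eq:RP},
\[
2\sum_ia_ic_R(\Gamma^i)-\sum_{i,j}a_ia_jc_R(\Theta^{ij})-c_R(\Sigma)=2\Sigma(Y-R,Y-R)\geq0 .
\]
The plans do not depend on $R$. Taking $R=R_k^{(l)}$, letting $l\to\infty$ and summing over $k$ gives
\[
\sum_{i,j}a_ia_j\mathcal C(\Theta^{ij})+\mathcal C(\Sigma)\leq2\sum_ia_i\mathcal C(\Gamma^i).
\]
Add $\tau$ times the inequality for the penalties and take the infimum over each $\Gamma^i$. This yields \eqref{eq:avg} with $Q=\cQ_0$ and $b(\sigma)=\cQ_0[\sigma,\sigma]$, and Lemma \ref{lem:avg} applies.
\end{proof}

\subsection{A distance on trace-class operators}

We do not have a full analogue of Theorem \ref{thm:sep} in infinite dimensions, but the following condition is sufficient.

\begin{proposition}\label{prop:infsep}
Let $\cH$ be separable, $M=\mathrm B(\cH)$ and $\sum_k\|R_k\|^2<\infty$. Assume that $m(\gamma)=(\Tr[\gamma R_k])_k$ determines each density operator $\gamma$, and that the unital $C^*$-algebra generated by the $R_k$ contains no nonzero compact operator. Then $\GHK$ is a distance on the positive trace-class operators.
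\end{proposition}

\begin{proof}
The derivation of \eqref{eq:A} and \eqref{eq:mass} remains valid. Suppose $\GHK(\rho,\sigma)=0$. We may assume $\rho,\sigma\neq0$. By Theorem \ref{thm:vN}, $\Delta_0[\rho,\omega]=\Delta_0[\sigma,\omega]$ for all $\omega$. Taking $\omega=0$ and then $\omega=P_\psi$ gives $\cA[\rho,P_\psi]=\cA[\sigma,P_\psi]$ for every unit vector $\psi$.

For real $y\in\ell^2$ let $W_y=\tau^{-1}\sum_k(2y_kR_k-R_k^2)$, and let $\rho_y=\exp(\log\rho+W_y)$, computed on the support of $\rho$ with $W_y$ compressed to it. Define $\sigma_y$ likewise. For these bounded perturbations \cite[Chapter 12]{OP},
\[
\log\Tr[\rho_y]=\max\big\{\Tr[\gamma W_y]-D(\gamma|\rho):\gamma\geq0,\ \Tr[\gamma]=1\big\}.
\]
This function of $y$ is continuous and G\^ateaux differentiable, with gradient $\frac2\tau m(\gamma)$ at the maximizer $\gamma=\rho_y/\Tr[\rho_y]$.

A plan whose second marginal is $P_\psi$ is a product. Hence
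\[
2\log\cA[\rho,P_\psi]=\log\Tr[\rho_{m(P_\psi)}]-\tau^{-1}\sum_k\|R_k\psi\|^2,
\]
and so $\Tr[\rho_y]=\Tr[\sigma_y]$ whenever $y=m(P_\psi)$. By Glimm's lemma \cite[Lemma 1.4.11]{BO}, every state of a separable unital $C^*$-subalgebra of $\mathrm B(\cH)$ without nonzero compact operators is a pointwise limit of vector states. As $\sum_k\|R_k\|^2<\infty$, the vectors $m(P_\psi)$ are therefore $\ell^2$-dense in the convex set $\mathcal Y$ of all mean vectors of density operators. Thus $\Tr[\rho_y]=\Tr[\sigma_y]$ on $\mathcal Y$.

Fix $y\in\mathcal Y$, and let $\gamma,\gamma'$ be the normalizations of $\rho_y,\sigma_y$. Differentiating along segments in $\mathcal Y$ gives $\langle m(\gamma)-m(\gamma'),y'-y\rangle=0$ for all $y'\in\mathcal Y$. Taking $y'=m(\gamma)$ and $y'=m(\gamma')$ and subtracting, we get $m(\gamma)=m(\gamma')$. Hence $\gamma=\gamma'$ and $\rho_y=\sigma_y$. So $\rho$ and $\sigma$ have the same support, and taking logarithms there gives $\rho=\sigma$.
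\end{proof}

\begin{remark}
On $L^2(\R^N)$, take for $(R_k)$ the real and imaginary parts of the Weyl operators along a dense sequence in phase space, multiplied by nonzero square-summable coefficients. The hypotheses of Proposition \ref{prop:infsep} then hold, because a state is determined by its characteristic function and the Weyl algebra is simple.
\end{remark}

\begin{thebibliography}{99}

\bibitem{BGJ} R.~Bhatia, S.~Gaubert and T.~Jain, \emph{Matrix versions of the Hellinger distance}, Lett. Math. Phys. 109 (2019).

\bibitem{BO} N.~P.~Brown and N.~Ozawa, \emph{$C^*$-Algebras and Finite-Dimensional Approximations}, Amer. Math. Soc., 2008.

\bibitem{BPTV} G.~Bunth, J.~Pitrik, T.~Titkos and D.~Virosztek, \emph{Metric property of quantum Wasserstein divergences}, Phys. Rev. A 110 (2024), 022211.

\bibitem{CGMP} E.~Caputo, A.~Gerolin, N.~Monina and L.~Portinale, \emph{Quantum optimal transport with convex regularization}, arXiv:2409.03698.

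\bibitem{CGT} Y.~Chen, T.~T.~Georgiou and A.~Tannenbaum, \emph{Interpolation of density matrices and matrix-valued measures: the unbalanced case}, arXiv:1612.05914.

\bibitem{CPSV} L.~Chizat, G.~Peyr\'e, B.~Schmitzer and F.-X.~Vialard, \emph{Unbalanced optimal transport: dynamic and Kantorovich formulations}, J. Funct. Anal. 274 (2018).

\bibitem{Cut} M.~Cuturi, \emph{Sinkhorn distances: lightspeed computation of optimal transport}, Adv. Neural Inf. Process. Syst. 26 (2013).

\bibitem{DPT} G.~De Palma and D.~Trevisan, \emph{Quantum optimal transport with quantum channels}, Ann. Henri Poincar\'e 22 (2021), 3199--3234.

\bibitem{DPT24} G.~De Palma and D.~Trevisan, \emph{Quantum optimal transport: quantum channels and qubits}, in Optimal Transport on Quantum Structures, Bolyai Soc. Math. Stud. 29, Springer, 2024, 203--239.

\bibitem{GJY} M.~Gao, Z.~Ji and T.~Yu, \emph{No-go theorems for quantum transport metrics from fixed cost operators}, arXiv:2607.28358.

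\bibitem{GM} A.~Gerolin and N.~Monina, \emph{Non-commutative Optimal Transport for semi-definite positive matrices}, arXiv:2309.04846.

\bibitem{Haa} U.~Haagerup, \emph{The standard form of von Neumann algebras}, Math. Scand. 37 (1975).

\bibitem{KMV} S.~Kondratyev, L.~Monsaingeon and D.~Vorotnikov, \emph{A new optimal transport distance on the space of finite Radon measures}, Adv. Differential Equations 21 (2016).

\bibitem{LS} U.~Lang and V.~Schroeder, \emph{Kirszbraun's theorem and metric spaces of bounded curvature}, Geom. Funct. Anal. 7 (1997).

\bibitem{LLMST} H.~Lavenant, J.~Luckhardt, G.~Mordant, B.~Schmitzer and L.~Tamanini, \emph{The Riemannian geometry of Sinkhorn divergences}, arXiv:2405.04987.

\bibitem{LMS} M.~Liero, A.~Mielke and G.~Savar\'e, \emph{Optimal entropy-transport problems and a new Hellinger--Kantorovich distance between positive measures}, Invent. Math. 211 (2018), 969--1117.

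\bibitem{OP} M.~Ohya and D.~Petz, \emph{Quantum Entropy and Its Use}, Springer, 1993.

\bibitem{Petz} D.~Petz, \emph{Sufficiency of channels over von Neumann algebras}, Quart. J. Math. 39 (1988).

\bibitem{SFVTP} T.~S\'ejourn\'e, J.~Feydy, F.-X.~Vialard, A.~Trouv\'e and G.~Peyr\'e, \emph{Sinkhorn divergences for unbalanced optimal transport}, arXiv:1910.12958.

\bibitem{St99} K.-T.~Sturm, \emph{Metric spaces of lower bounded curvature}, Expo. Math. 17 (1999).

\bibitem{St06} K.-T.~Sturm, \emph{On the geometry of metric measure spaces. I}, Acta Math. 196 (2006).

\bibitem{Wirth} M.~Wirth, \emph{Triangle inequality for a quantum Wasserstein divergence}, arXiv:2511.20450.

\end{thebibliography}

\end{document}
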